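# Allocation of storage with bounded request sizes: a short proof

Claude

*Autonomous unpublished manuscript*

We consider the storage allocation problem, in which each request asks for a block of adjacent storage units during a fixed period, and a feasible set of requests of maximum total profit is sought. Chen, Hassin and Tzur proved that, if the request sizes are integers bounded by a constant, then for any fixed $0<\epsilon<1$ there is a polynomial-time algorithm with a performance guarantee of $(1-e^{-1})(1-\epsilon)$. We give a short, self-contained proof of this theorem. Averaging over the cyclic rotations of the storage space compares each greedy step directly with the true optimum, so that no auxiliary problem and no repacking argument are needed.

## 1. Introduction

An instance of the *Storage Allocation Problem* (SAP) consists of a capacity $K$ and a set $N=\{1,\dots,n\}$ of requests. Request $i$ has a start time $s_i\ge 0$, a finish time $t_i\ge s_i$, a size $d_i$ with $1\le d_i\le K$, and a weight $w_i>0$. All data are integers.

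A *packing* of a set $E\subseteq N$ *in capacity* $h$ assigns to each $i\in E$ an integer position $y_i$ with $0\le y_i\le h-d_i$. Request $i$ then occupies the units $y_i,\dots,y_i+d_i-1$, and two requests may share a unit only if their open periods $(s_i,t_i)$ are disjoint. The problem is to maximize $w(E)=\sum_{i\in E}w_i$ over all packings in capacity $K$. We denote the optimal value by $OPT$. Geometrically, the requests are rectangles that can slide only vertically, and the chosen ones must fit without overlap into a frame of height $K$. An algorithm has a *performance guarantee* of $\rho$ if it always returns a packing of weight at least $\rho\cdot OPT$.

The main theorem of Chen *et al.* (2002, Theorem 3) gives a guarantee of $(1-e^{-1})(1-\epsilon)$ in $O(n^{4q/\epsilon+2})$ time when all sizes are at most a constant $q$. Their algorithm cuts the frame into strips of constant height and fills them greedily, each by dynamic programming. Their analysis passes through an auxiliary problem, in which no request may cross the boundary of a strip. To show that this problem has a nearly optimal solution, they subdivide every strip into bands, empty a lightest band, and move into it the requests that cross the boundary. They then recast the auxiliary problem as a coverage problem and compare the greedy solution with its optimum. Finally, they combine the two losses, using parameters that are assumed for simplicity to be integers.

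Later work obtains better guarantees by heavier means. Buchsbaum *et al.* (2004) show that sufficiently small requests can all be packed in a capacity only slightly above their maximum total size at any one time. Bar-Yehuda *et al.* (2009) use this to reduce the SAP with very small requests to bandwidth allocation, where adjacency of the units is not required. Mömke and Wiese (2015) attain a guarantee of $1-\epsilon$ for sufficiently small requests; see also Mömke and Wiese (2020). Together with an exact algorithm for bounded capacity, this gives $1-\epsilon$ for bounded sizes. Our aim is therefore simplicity of proof, and we make no claim to the best ratio.

We keep the greedy method of Chen *et al.* and replace its analysis. The point is that a greedy step needs only *one* good strip, so there is no need to construct a solution that respects all the strips at once. One good strip is obtained by rotating an optimal packing and keeping whatever lands in the lowest $h$ units.

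The tools are classical. Averaging over offsets is the shifting technique of Hochbaum and Maass (1985) and Baker (1994), and randomly placed strips are common in rectangle packing (see, for example, Gálvez *et al.*, 2021). The recurrence that ends the proof is the usual one for greedy coverage (Cornuéjols *et al.*, 1977), in the form with approximate steps studied by Hochbaum and Pathria (1998). None of the cited results is used without proof.

The paper establishes: (i) the known fact that the SAP with a fixed capacity $h$ can be solved in $O(n^{h+1})$ time; and (ii) for sizes at most a constant $q$ and any fixed $0<\epsilon<1$, a guarantee of $1-e^{-(1-\epsilon)}\ge(1-e^{-1})(1-\epsilon)$ in $O(n^{2\lceil q/\epsilon\rceil})$ time. In (ii) the weights and the capacity are arbitrary, and no divisibility is assumed. These are the subjects of Sections 2 and 3, respectively.

## 2. Preliminaries and a solvable case

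We begin by setting aside two trivial situations. Throughout, $q$ is an integer upper bound on the sizes.

**Observation 1.** *We may assume that $s_i<t_i$ for all $i$ and that $K\le nq$.*

Indeed, a request with $s_i=t_i$ conflicts with no other and can be added to any packing. If $K>nq$, then all requests can be stacked on top of one another.

The next result is due to Chen *et al.* (2002). For completeness we prove it, with a dynamic program in the manner of Arkin and Silverberg (1987).

**Theorem 1.** *For any fixed $h$, a maximum-weight packing in capacity $h$ can be found in $O(n^{h+1})$ time.*

**Proof.** Order the requests so that $s_1\le\dots\le s_n$. A state is a vector $v=(v_0,\dots,v_{h-1})$ with entries in $\{0,t_1,\dots,t_n\}$, where $v_u$ is the time at which unit $u$ becomes free. Let $g_i(v)$ be the maximum weight of a packing of requests from $\{i,\dots,n\}$ that uses no unit $u$ before time $v_u$. Then $g_{n+1}=0$ and

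$$
g_i(v)=\max\Big\{\,g_{i+1}(v),\ \ w_i+\max_y\, g_{i+1}(v^{i,y})\Big\}.
$$

Here $y$ ranges over the positions $0\le y\le h-d_i$ for which $v_y,\dots,v_{y+d_i-1}$ are all at most $s_i$, and $v^{i,y}$ is $v$ with these entries replaced by $t_i$. The second term is omitted if there is no such position. The recursion is valid because a request $j>i$ can share a unit with $i$ exactly when $s_j\ge t_i$.

There are $O(n(n+1)^h)$ values, each computed in constant time. The optimum is $g_1(0,\dots,0)$, and the maximizing choices give a packing that attains it. ∎

## 3. The SAP approximation

We first show that a narrow strip can hold almost its proportional share of any packing.

**Lemma 1.** *Suppose that $E$ has a packing in capacity $K$ and that its sizes are at most $q$. For every integer $h$ with $q\le h\le K$, some $F\subseteq E$ has a packing in capacity $h$ and satisfies*

$$
w(F)\ \ge\ \frac{h-q+1}{K}\,w(E).
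$$

**Proof.** Let $y_i$ be the position of request $i\in E$. Choose $z\in\{0,\dots,K-1\}$ uniformly at random, and set

$$
y_i'=(y_i+z)\bmod K,\qquad F=\{\,i\in E:\ y_i'\le h-d_i\,\}.
$$

For $i\in F$, the units $y_i',\dots,y_i'+d_i-1$ are all less than $h$, and they are the images of its old units under the permutation $u\mapsto(u+z)\bmod K$. Disjoint sets of units remain disjoint, so the positions $y'_i$ form a packing of $F$ in capacity $h$.

Each $y_i'$ is uniform on $\{0,\dots,K-1\}$, so $i$ belongs to $F$ with probability $(h-d_i+1)/K\ge(h-q+1)/K$. The claimed inequality therefore holds in expectation, and hence for some $z$. ∎

The rotation is used only in the analysis. The algorithm itself is deterministic.

**The greedy algorithm**

Let $k=\lceil q/\epsilon\rceil$. If $K<k$, solve the instance exactly by Theorem 1. Otherwise, cut the storage into $m=\lfloor K/k\rfloor$ strips of consecutive units, of heights $h_1=\dots=h_{m-1}=k$ and $h_m=K-(m-1)k$. Thus $k\le h_m<2k$. For $j=1,\dots,m$, use Theorem 1 to fill strip $j$ with a maximum-weight packing of requests not yet accepted.

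The main result now follows from one application of Lemma 1 to each strip.

**Theorem 2.** *Fix an integer $q\ge1$ and a number $0<\epsilon<1$. For the SAP with sizes at most $q$, the greedy algorithm runs in $O(n^{2\lceil q/\epsilon\rceil})$ time and has a performance guarantee of*

$$
1-e^{-(1-\epsilon)}\ \ge\ (1-e^{-1})(1-\epsilon).
$$

**Proof.** Theorem 1 covers the case $K<k$, so let $K\ge k$. The output is a packing because the strips are disjoint. Let $W_j$ be the weight accepted in the first $j$ strips, with $W_0=0$, and fix an optimal packing.

Just before strip $j$ is filled, the requests of the optimal packing that are still available have weight at least $OPT-W_{j-1}$. Apply Lemma 1 to these requests with $h=h_j$. Since $q\le\epsilon h_j$, at least a fraction $\alpha_j=(1-\epsilon)h_j/K$ of their weight fits into strip $j$. The algorithm does at least as well, so $W_j-W_{j-1}\ge\alpha_j(OPT-W_{j-1})$, that is,

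$$
OPT-W_j\ \le\ (1-\alpha_j)(OPT-W_{j-1}).
$$

The numbers $\alpha_j$ are positive and sum to $1-\epsilon$. Hence

$$
OPT-W_m\ \le\ OPT\prod_{j=1}^m(1-\alpha_j)\ \le\ e^{-(1-\epsilon)}\,OPT,
$$

which is the claimed guarantee. The inequality in the statement holds because $1-e^{-x}\ge(1-e^{-1})x$ on $[0,1]$, by concavity.

As for the running time, Observation 1 gives $m\le nq/k\le n$. By Theorem 1, the first $m-1$ strips take $O(n^{k+2})$ time in all, and the last takes $O(n^{2k})$. Since $k\ge2$, the total is $O(n^{2k})$. ∎

## References

Arkin, E.M. and Silverberg, E.B. (1987) Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics*, **18**, 1–8.

Baker, B.S. (1994) Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, **41**, 153–180.

Bar-Yehuda, R., Beder, M., Cohen, Y. and Rawitz, D. (2009) Resource allocation in bounded degree trees. *Algorithmica*, **54**, 89–106.

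Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N. and Thorup, M. (2004) OPT versus LOAD in dynamic storage allocation. *SIAM Journal on Computing*, **33**, 632–646.

Chen, B., Hassin, R. and Tzur, M. (2002) Allocation of bandwidth and storage. *IIE Transactions*, **34**, 501–507.

Cornuéjols, G., Fisher, M.L. and Nemhauser, G.L. (1977) Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. *Management Science*, **23**, 789–810.

Gálvez, W., Grandoni, F., Khan, A., Ramírez-Romero, D. and Wiese, A. (2021) Improved approximation algorithms for 2-dimensional knapsack: packing into multiple L-shapes, spirals, and more. arXiv:2103.10406.

Hochbaum, D.S. and Maass, W. (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, **32**, 130–136.

Hochbaum, D.S. and Pathria, A. (1998) Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, **45**, 615–627.

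Mömke, T. and Wiese, A. (2015) A $(2+\epsilon)$-approximation algorithm for the storage allocation problem, in *Proceedings of ICALP 2015*, pp. 973–984.

Mömke, T. and Wiese, A. (2020) Breaking the barrier of 2 for the storage allocation problem, in *Proceedings of ICALP 2020*, pp. 86:1–86:19.
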